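\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Int}{\operatorname{int}}

\title[Optimal radii and types of KKT points]{On radii of optimal order for determining types of KKT points in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be an integer polynomial in $n$ variables, let $S$ be a basic closed semialgebraic set described by integer polynomials, and let $d$ and $H$ bound the degrees and the size of the data. We show that the type of every isolated KKT point of $f$ on $S$ is determined by the extrema of $f$ on the feasible part of the ball of radius $H^{-3000(90d)^n}$ around it. No constraint qualification is assumed, and the point may be irrational. The same radius works at every feasible rational point of height at most $H$, with no isolatedness assumption, and it decides strict extremality at all KKT points. The exponent cannot be lowered to $d^n/15$, so its order $d^n$ is optimal in each dimension.
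\end{abstract}

\subjclass[2020]{90C23, 14P10, 68W30}
\keywords{polynomial optimization, KKT points, tangencies, faithful radii, effective bounds}
\maketitle

\section{Introduction}

We study the polynomial program
\begin{equation}\label{eq:P}
\left\{\begin{aligned}
\min_{x\in\RR^n}&\ \ f(x)\\
\text{s.t.}&\ \ g_1(x)=\cdots=g_l(x)=0,\quad h_1(x)\ge0,\ldots,h_m(x)\ge0,
\end{aligned}\right.
\end{equation}
with feasible set $S$. Throughout, the polynomials have integer coefficients and degree at most $d$, where $d\ge2$. We fix an integer $H\ge 20nd$ that bounds the sum of the absolute values of all their coefficients.

A point $x^*\in S$ is a Karush--Kuhn--Tucker (KKT) point if there are real numbers $\lambda_i,\nu_j$ with
\begin{equation}\label{eq:KKT}
\nabla f(x^*)=\sum_i\lambda_i\nabla g_i(x^*)+\sum_j\nu_j\nabla h_j(x^*),\qquad \nu_j\ge0,\quad \nu_jh_j(x^*)=0 .
\end{equation}
Its \emph{type} says whether it is a local minimizer, a local maximizer, or neither. We ask how small a ball around $x^*$ must be for the extrema of $f$ on its feasible part to reveal the type.

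Second order conditions do not settle the type of a degenerate point, and testing local minimality is hard in general \cite{MK}; see also \cite{AZ}. A ball as above turns this local question into a global problem on a compact set. Guo and Ph\d{a}m \cite{GP} introduced \emph{faithful radii} for this purpose in the unconstrained case. Guo, Kim, Jiao and Ph\d{a}m \cite{GKJP} extended them to \eqref{eq:P}, allowing real coefficients. Their main theorem states that a ball of faithful radius determines the type of $x^*$. It requires $x^*$ to be an isolated KKT point at which the gradients of the active constraints are linearly independent (LICQ). The radius is computed separately for each point, and no lower bound for it is given. They leave the non-isolated case open, and they note that irrational points are an obstacle to implementation.

Ph\d{a}m \cite{P20} characterized local minimizers of semialgebraic functions, isolated or not, by the behaviour of the function on its tangency variety. More recently he gave conditions under which a Taylor polynomial decides local minimality \cite{P26}. These results concern neighborhoods of unspecified size. Effective quantifier elimination \cite{BPR} yields a radius of the form $H^{-d^{O(n)}}$, with an undetermined constant in the top exponent.

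The closest explicit estimates that we know are those of Basu and Roy \cite{BR} and of Jeronimo, Perrucci and Tsigaridas \cite{JPT}. The latter bound a nonzero minimum value from below with exponent $n2^nd^n$. For the distance between two components they work with pairs of points, and the exponent becomes $n4^nd^{2n}$. The same difficulty arises here. The inequality $f(x)<f(x^*)$ couples $x$ to a point $x^*$ whose algebraic degree can be of order $d^n$, and treating the pair $(x,x^*)$ by these methods squares the exponent.

We avoid this loss. Theorem~\ref{th:main} shows that the single radius
\begin{equation}\label{eq:R}
R_*:=H^{-3000(90d)^n}
\end{equation}
determines the type of every isolated KKT point, without any constraint qualification. It also determines the type of every feasible rational point of height at most $H$, which includes non-isolated KKT points. At an arbitrary KKT point it decides strict extremality (Corollary~\ref{cor:strict}), and Example~\ref{ex:no} shows that no uniform radius can determine the full type there. By Theorem~\ref{th:sharp}, the exponent in \eqref{eq:R} is optimal up to a factor depending only on $n$. At the origin the optimal order is $d^{n-1}$ instead of $d^n$.

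The proof does not use spheres centered at $x^*$, whose equations are irrational. It uses the level sets of the residual $\Phi$ of an integer system solved by $x^*$. The set where $f$ is tangent to these level sets is described without reference to $x^*$ or $f(x^*)$. We show that a better feasible point near $x^*$ forces a descending branch of this set to reach $x^*$. The use of tangencies comes from \cite{GP,GKJP}, and $\Phi$ is a rug function in the sense of \cite{Du}. The perturbation by pure powers follows \cite{BPR,BR}, and the treatment of constraints by a quadratic penalty is as in \cite{Mc}.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:tan} studies $\Phi$ and the tangencies. Section~\ref{sec:type} contains the main results, and Section~\ref{sec:comp} gives a test that uses only rational data. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

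We write $\BB_r(x)$ and $\Sph_r(x)$ for the closed Euclidean ball and the sphere with center $x$ and radius $r$. The \emph{length} of a polynomial is the sum of the absolute values of its coefficients; it is subadditive and submultiplicative. A \emph{system} is a finite list of polynomial conditions $\varphi_i=0$, $\psi_j\ge0$, and its length is the sum of the lengths of its polynomials. A rational point has \emph{height at most $H$} if it equals $(a_1/a_0,\ldots,a_n/a_0)$ with integers $|a_i|\le H$.

A statement holds \emph{for $1\ll t_1\ll\cdots\ll t_k$} if it holds for all large $t_1$, all $t_2$ beyond a threshold depending on $t_1$, and so on. Finitely many such statements hold simultaneously in the same sense.

\subsection{Semialgebraic geometry}

We freely use the Tarski--Seidenberg theorem, curve selection, monotonicity, cell decomposition and semialgebraic choice \cite{BCR,vdD}.

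The \emph{residual} of a system is the semialgebraic $C^1$ function
\[
\sum_i\varphi_i^2+\sum_j\min\{\psi_j,0\}^2 .
\]
It vanishes exactly on the solution set. At each point it has the same value and gradient as one of the finitely many polynomials $\sum_i\varphi_i^2+\sum_{j\in J}\psi_j^2$, which we call its \emph{pieces}. The length of a piece is at most the square of the length of the system.

Let $G$ be the residual of the constraints of \eqref{eq:P}. For $x\in S$, let $N(x)$ be the set of limits of sequences $t_k\nabla G(x^k)$ with $t_k\ge0$ and $x^k\to x$. The graph of $N$ is semialgebraic. The next lemma is a version for curves of Thom's condition $(a_G)$; it is proved in Appendix~\ref{app:normal}.

\begin{lemma}\label{lem:normal}
Let $x(s)\in S$ and $v(s)\in N(x(s))$ be semialgebraic curves. Then $\langle v(s),x'(s)\rangle=0$ for all but finitely many $s$.
\end{lemma}

\subsection{Two classical theorems}

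\begin{theorem}[Mountain pass theorem \cite{AR}]\label{th:mp}
Let $F$ be a $C^1$ function on a Euclidean space that tends to $+\infty$ at infinity. Let $\gamma$ be the infimum, over all paths joining two given points, of the maximum of $F$ on the path. If $\gamma$ exceeds the values of $F$ at both points, then $\gamma$ is a critical value of $F$.
\end{theorem}

\begin{theorem}[Eigenvalue theorem {\cite[Chapter 2, \S4]{CLO}}]\label{th:eig}
Let $\mathcal I\subset\CC[w]$ be a zero-dimensional ideal and let $\Psi\in\CC[w]$. The eigenvalues of multiplication by $\Psi$ on $\CC[w]/\mathcal I$ are exactly the values of $\Psi$ at the zeros of $\mathcal I$.
\end{theorem}

\section{KKT points and tangencies}\label{sec:tan}

\subsection{KKT points}

\begin{definition}
A point $x^*\in\RR^n$ is \emph{$(H,p)$-pinned} if, for some $y^*\in\RR^p$, the point $(x^*,y^*)$ is an isolated real solution of a system in $\ZZ[x,y]$ of length at most $H$, degree at most $d$ in $x$, and degree at most $1$ in $y$.
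\end{definition}

\begin{lemma}\label{lem:pin}
The following statements hold.
\begin{enumerate}
\item[(i)] A rational point of height at most $H$ is $(H^2,0)$-pinned.
\item[(ii)] An isolated KKT point is $(H^2,p)$-pinned for some $p\le n$.
\item[(iii)] A KKT point that is a strict local minimizer or maximizer is an isolated KKT point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The system $a_0x_i-a_i=0$, $i=1,\ldots,n$, has length at most $2nH$.

(ii) Choose multipliers in \eqref{eq:KKT} with as few nonzero entries as possible, and let $y^*\in\RR^p$ list these entries. The corresponding gradients are linearly independent. Otherwise, adding a suitable multiple of a linear relation would cancel an entry without reversing any sign. In particular $p\le n$.

Consider the KKT system in $(x,y)$ with all other multipliers set to zero. It contains the constraints of \eqref{eq:P}, with $h_j\ge0$ replaced by $h_j=0$ whenever $\nu_j\neq0$. Its length is at most $H+dH+n\le H^2$. If $(x,y)$ solves it and $x$ is near $x^*$, then $x$ is a KKT point, so $x=x^*$. Linear independence then gives $y=y^*$.

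(iii) Otherwise, curve selection gives an analytic curve $x(s)$ with $x(0)=x^*$ that consists of KKT points different from $x^*$ for small $s>0$. Each $h_j(x(s))$ either vanishes identically or is positive for small $s>0$. So \eqref{eq:KKT} gives $(f\circ x)'=0$, as in \cite[Section 3]{GKJP}. This contradicts strictness.
\end{proof}

\begin{remark}
The set of KKT points in \cite[Section 3]{GKJP} is defined without the conditions $\nu_j\ge0$. Lemma~\ref{lem:pin}, and hence everything below, holds for that convention with the same proof.
\end{remark}

For the rest of this section, $x^*\in S$ is $(H,p)$-pinned and $\Phi$ is the residual of the pinning system. We write $z=(x,y)$ and $z^*=(x^*,y^*)$, and we also regard $f$ and $G$ as functions of $z$. Put
\[
D:=19\cdot9^p(10d-1)^n,\qquad L:=H^{70D},\qquad c:=\frac1{HL}.
\]

\subsection{A gap in the critical values}

Let $w$ stand for either $z$ or $(z,\mu)$, where $\mu$ is one more variable. Set $e_i=10d$, $10$ or $20$ according as $w_i$ is a coordinate of $x$, a coordinate of $y$, or $\mu$. Define
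\[
\omega(w):=\sum_i w_i^{e_i}/e_i .
\]
Our polynomials may involve parameters $t=(t_1,\ldots,t_k)$, $k\ge0$. The \emph{weight} of $w^\alpha t^\beta$ is $\sum_i\alpha_i/e_i$, and the weight of a polynomial is the largest weight of its monomials. A polynomial in $\ZZ[w,t]$ is \emph{admissible} if it has weight at most $9/10$ and length at most $2H^6$. The pieces of $\Phi$ have weight at most $2/5$ and length at most $H^2$.

\begin{lemma}\label{lem:crit}
Let $P$ and $\Psi$ be admissible, and let $I\subset(0,1/L)\cup(L,\infty)$ be compact. For $1\ll t_1\ll\cdots\ll t_k$, no critical point $w$ of $\omega+P(\cdot,t)$ satisfies $\Psi(w,t)\in I$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:crit}.
\end{proof}

Note that $L$ does not depend on the number of parameters. We use this to treat several objectives at once. The \emph{lexicographic minimizers} of $(P_1,\ldots,P_q)$ on a compact set are obtained by minimizing $P_1$, then minimizing $P_2$ among the minimizers, and so on.

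\begin{lemma}\label{lem:min}
Let $T_t$ be a finite union of solution sets of systems in $\ZZ[w,t]$, each of weight at most $9/20$ and length at most $H^3$. Let $q\le3$, and let each of $P_1,\ldots,P_q$ be either $\Phi$ or a polynomial in $\ZZ[w]$ of weight at most $9/10$ and length at most $H$. Let $I\subset(0,1/L)\cup(L,\infty)$ be compact.

Then, for $1\ll t_1\ll\cdots\ll t_k$, the following holds for every compact set $C$. If the set $M$ of lexicographic minimizers of $(P_1,\ldots,P_q)$ on $T_t\cap C$ is nonempty and lies in $\Int C$, then the value of $P_q$ on $M$ is not in $I$.
\end{lemma}

\begin{proof}
On a member of the union that meets $M$, the lexicographic minimizers form a subset of $M$. So it suffices to treat one system. Let $P_0$ be its residual. With new parameters $\tau_1,\ldots,\tau_{q+1}$, put
\[
P:=\tau_{q+1}\,(P_q+\tau_1P_{q-1}+\cdots+\tau_qP_0).
\]
Replacing each residual in $P$ by a piece gives an admissible polynomial. Choose a compact neighborhood $I'$ of $I$ in $(0,1/L)\cup(L,\infty)$, and apply Lemma~\ref{lem:crit} to all choices of pieces. We find that, for $1\ll t_1\ll\cdots\ll t_k\ll\tau_1\ll\cdots\ll\tau_{q+1}$,
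\begin{equation}\label{eq:nocrit}
\text{no critical point $w$ of $\omega+P$ satisfies $P_q(w)\in I'$.}
\end{equation}

Fix $t$ such that \eqref{eq:nocrit} holds for $1\ll\tau_1\ll\cdots\ll\tau_{q+1}$, and suppose that $C$ violates the conclusion. Then $M$ has an open neighborhood $O\subset C$ with $P_q(O)\subset I'$.

We use the following consequence of compactness. If $A$ and $B$ are continuous on a compact set, then any open set containing the lexicographic minimizers of $(A,B)$ contains all minimizers of $B+\tau A$ for large $\tau$. Apply this successively to absorb $P_{q-1},\ldots,P_0$ into the objective, and once more with $B=\omega$. It shows that, for $1\ll\tau_1\ll\cdots\ll\tau_{q+1}$, the minimizers of $\omega+P$ on $C$ lie in $O$. They are then critical points, contrary to \eqref{eq:nocrit}.
\end{proof}

Let $U$ be the connected component of the open set $\{\Phi<c\}$ that contains $z^*$. For $0<b<c$, put $U_b:=\{z\in U\mid\Phi(z)\le b\}$. This set is closed and semialgebraic, and its points with $\Phi<b$ are interior points.

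\begin{lemma}\label{lem:U}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is $a\in(0,c)$ with $U_a\subset\BB_\delta(z^*)$. In particular, $z^*$ is the only zero of $\Phi$ in $U$.
\item[(ii)] The set $U_b$ is compact for every $b\in(0,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $z^*$ is an isolated zero, we may shrink $\delta$ and choose $a\in(0,c/2)$ so that $\Phi\ge2a$ on $\Sph_\delta(z^*)$. Suppose that some $z\in U_a$ lies outside $\BB_\delta(z^*)$. Join $z^*$ to $z$ by a path in $U$, and choose $b\in(2a,c)$ with $\Phi<b$ on this path.

For large $t$, the function $F_t:=\Phi+\omega/t$ is less than $b$ on the path and less than $2a$ at its ends. Every path from $z^*$ to $z$ meets $\Sph_\delta(z^*)$. By Theorem~\ref{th:mp}, $F_t$ has a critical point $w$ with $F_t(w)\in[2a,b]$.

Let $\Phi_0$ be a piece that agrees with $\Phi$ to first order at $w$. Then $w$ is a critical point of $\omega+t\Phi_0$, so $w_i^{e_i}=-tw_i\partial_i\Phi_0(w)$ for all $i$. Hence $10d\,F_t(w)=\Psi(w)$, where
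\[
\Psi:=10d\Big(\Phi_0-\sum_i\frac{w_i\,\partial_i\Phi_0}{e_i}\Big).
\]
The polynomial $\Psi$ arises from $\Phi_0$ by multiplying each coefficient by an integer between $0$ and $10d$, so it is admissible. Since $[20da,10db]\subset(0,1/L)$, this contradicts Lemma~\ref{lem:crit} for large $t$.

(ii) Suppose that $U_b$ is unbounded. Being semialgebraic, it meets $T_t:=\{\|z\|^2=t\}$ for all large $t$. Take $a<b$ as in (i) with $\delta=1$, take $b'\in(b,c)$, and let $C:=U_{b'}\cap\{\|z\|^2\le t+1\}$. For large $t$, the minimum of $\Phi$ on $T_t\cap C$ lies in $[a,b]$ and is attained only in $\Int C$. This contradicts Lemma~\ref{lem:min}.
\end{proof}

\begin{lemma}\label{lem:ball}
If $R\le H^{-1330\cdot9^p(10d)^n}$, then
\begin{equation}\label{eq:ball}
\Phi(x,y^*)<c\quad\text{for all }x\in\BB_R(x^*).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:min}, without parameters, to the pinning system, a small ball around $z^*$, and the objective $x_i^{4d}$ or $y_j^4$. It gives $|x_i^*|^{4d}\le L$ and $|y_j^*|^4\le L$. So the numbers $X:=\max\{1,|x_1^*|,\ldots,|x_n^*|\}$ and $Y:=\max\{1,|y_1^*|,\ldots,|y_p^*|\}$ satisfy $X^dY\le L^{1/2}$.

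The hypothesis implies $R\le1/(H^3L)\le1/d$. For $x\in\BB_R(x^*)$, the values at $(x,y^*)$ and at $z^*$ of a monomial of the pinning system differ by at most $d(X+R)^{d-1}YR\le3dL^{1/2}R$. Therefore
\[
\Phi(x,y^*)\le(3dH)^2LR^2\le H^4LR^2<c.\qedhere
\]
\end{proof}

\subsection{Tangencies}

\begin{definition}
The \emph{descending tangency set} $\Gamma^-$ consists of the points $z=(x,y)\in U\setminus\{z^*\}$ such that $x\in S$ and
\[
\nabla f(z)+(v,0)+\mu\nabla\Phi(z)=0\quad\text{for some }v\in N(x)\text{ and }\mu>0 .
\]
\end{definition}

\begin{lemma}\label{lem:desc}
If $z^*$ is in the closure of $\Gamma^-$, then $x^*$ is not a local minimizer of $f$ on $S$.
\end{lemma}

\begin{proof}
The set $\Gamma^-$ is semialgebraic. Take an analytic semialgebraic curve $z(s)=(x(s),y(s))$ with $z(0)=z^*$ and $z(s)\in\Gamma^-$ for small $s>0$. Choose the corresponding $v(s)$ and $\mu(s)$ semialgebraically. The function $\Phi\circ z$ vanishes at $0$ and is positive for $s>0$, so its derivative is positive for small $s>0$. For such $s$, Lemma~\ref{lem:normal} gives
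\[
(f\circ x)'(s)=-\mu(s)\,(\Phi\circ z)'(s)<0 .
\]
Thus $f(x(s))<f(x^*)$ for all small $s>0$.
\end{proof}

\begin{theorem}\label{th:tan}
Suppose that $z^0=(x^0,y^0)\in U$ satisfies $x^0\in S$ and $f(x^0)<f(x^*)$. Then $z^*$ is in the closure of $\Gamma^-$.
\end{theorem}

\begin{proof}
For parameters $u,t$, let $T_{u,t}$ be the set of pairs $(z,\mu)$ satisfying
\begin{equation}\label{eq:T}
\begin{gathered}
\nabla f(z)+t\nabla G(z)+\mu\nabla\Phi(z)=0,\\
u\mu\ge1,\qquad \mu\le u,\qquad u\Phi(z)\ge1,\qquad tG(z)\le u .
\end{gathered}
\end{equation}
Prescribe a weak sign for each $h_j$ and for each polynomial occurring in an inequality of the pinning system. Then $G$ and $\Phi$ can be replaced in \eqref{eq:T} by pieces. This writes $T_{u,t}$ as a finite union of solution sets of systems. Their weight is at most $\frac15+\frac15+\frac1{20}=\frac9{20}$, and their length is at most $(4d+4)H^2+(d+2)H+6\le H^3$. So Lemma~\ref{lem:min} applies to $T_{u,t}$.

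We first find a point of $T_{u,t}$ over $U$. Put $b:=\Phi(z^0)$ and fix $b<b'<b''<c$. Let $f_0$ be the minimum of $f$ on the compact set $U_{b'}$. Set
\[
\chi(s):=\varepsilon s+A\max\{s-b,0\}^2 .
\]
Here $\varepsilon>0$ is so small that $f_1:=f(x^0)+\varepsilon b<f(x^*)$, and $A>0$ is so large that $f_0+\chi(b')>f_1$. For $t>0$, let $z_t$ minimize $f+tG+\chi\circ\Phi$ on $U_{b'}$. Comparison with $z^0$ shows that the minimum is at most $f_1$. This has three consequences.
\begin{enumerate}
\item[(a1)] We have $\Phi(z_t)<b'$. So $z_t$ is an interior point, and the equation in \eqref{eq:T} holds with $\mu_t:=\chi'(\Phi(z_t))\in[\varepsilon,\varepsilon+2Ac]$.
\item[(a2)] We have $tG(z_t)\le f_1-f_0$.
\item[(a3)] The point $z_t$ lies in the compact set $U_{b'}\cap\{f\le f_1\}$, which does not contain $z^*$. So $\Phi(z_t)$ has a positive lower bound independent of $t$.
\end{enumerate}
Hence $(z_t,\mu_t)\in T_{u,t}$ for all large $u$ and all $t>0$.

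Now let $a\in(0,b')$ be arbitrary, and put $C:=U_{b''}\times[0,u+1]$. For large $u$, the minimum of $\Phi$ on $T_{u,t}\cap C$ is less than $b'$, so it is attained only in $\Int C$. By Lemma~\ref{lem:min} with $I=[a,b']$, this minimum is less than $a$ for $1\ll u\ll t$.

Fix such a $u$, let $t\to\infty$, and take a limit point $(z,\mu)$ of the minimizers, with $z=(x,y)$. The inequalities in \eqref{eq:T} give $\mu\ge1/u$, $\Phi(z)\ge1/u$ and $G(z)=0$. The equation in \eqref{eq:T} shows that $t\nabla G$ converges along the chosen sequence, and its limit belongs to $N(x)\times\{0\}$. Thus $z\in\Gamma^-\cap U_a$. Since $a$ was arbitrary, Lemma~\ref{lem:U}(i) finishes the proof.
\end{proof}

\section{Weakly faithful radii and types of KKT points}\label{sec:type}

For $x^*\in S$ and $r>0$, let $f_r^{\min}$ and $f_r^{\max}$ be the minimum and the maximum of $f$ on $S\cap\BB_r(x^*)$.

\subsection{On weakly faithful radii}

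\begin{definition}
A number $R>0$ is a \emph{weakly faithful radius} at $x^*$ if, for every $r\in(0,R]$,
\begin{enumerate}
\item[(i)] $x^*$ is a local minimizer if and only if $f_r^{\min}=f(x^*)$;
\item[(ii)] $x^*$ is a local maximizer if and only if $f_r^{\max}=f(x^*)$;
\item[(iii)] $x^*$ is not an extremum point if and only if $f_r^{\min}<f(x^*)<f_r^{\max}$.
\end{enumerate}
\end{definition}

The faithful radii of \cite{GKJP} are defined by geometric conditions on the Euclidean tangency variety. The main theorem of that paper says that, under LICQ, they are weakly faithful. We establish this conclusion directly and do not claim the geometric conditions.

\begin{proposition}\label{prop:main}
Let $x^*\in S$ be $(H,p)$-pinned, and let $R>0$ satisfy \eqref{eq:ball}.
\begin{enumerate}
\item[(i)] If $x^*$ is a local minimizer, then $f\ge f(x^*)$ on $S\cap\BB_R(x^*)$.
\item[(ii)] If $x^*$ is a strict local minimizer, then $f>f(x^*)$ on $S\cap\BB_R(x^*)\setminus\{x^*\}$.
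\item[(iii)] Let $K\subset\BB_R(x^*)$ be a compact set that meets $S$. If all minimizers of $f$ on $S\cap K$ lie in $\Int K$, then $x^*$ is the only one.
\end{enumerate}
The same holds for $-f$. In particular, $R$ is weakly faithful at $x^*$.
\end{proposition}

\begin{proof}
Choose $b\in(0,c)$ with $\Phi<b$ on $\BB_R(x^*)\times\{y^*\}$. This set is connected, so it lies in $U_b$. Put $T:=S\times\RR^p$.

(i) By Lemma~\ref{lem:desc} and Theorem~\ref{th:tan}, we have $f\ge f(x^*)$ on all of $T\cap U$.

(ii) Choose $\delta>0$ with $f>f(x^*)$ on $S\cap\BB_{2\delta}(x^*)\setminus\{x^*\}$. Suppose that $f(x^0)=f(x^*)$ for some $x^0\in S\cap\BB_R(x^*)\setminus\{x^*\}$. Let $C:=\{z\in U_b\mid\|x-x^*\|\ge\delta\}$, which contains $(x^0,y^*)$. By the proof of (i), the lexicographic minimizers of $(f,\Phi)$ on $T\cap C$ satisfy $f=f(x^*)$. Hence they satisfy $\|x-x^*\|>2\delta$ and $0<\Phi<b$. They therefore lie in $\Int C$, which contradicts Lemma~\ref{lem:min}.

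(iii) Suppose that some minimizer $x^0$ differs from $x^*$. Choose $i$ and $\sigma=\pm1$ with $\sigma x_i^0<\sigma x_i^*$, and let $C:=\{z\in U_b\mid x\in K\}$. This set contains $K\times\{y^*\}$. So every lexicographic minimizer $(x,y)$ of $(f,\sigma x_i,\Phi)$ on $T\cap C$ satisfies $x\in\Int K$, $x\ne x^*$ and $0<\Phi(x,y)\le\Phi(x,y^*)<b$. This again contradicts Lemma~\ref{lem:min}.

Finally, the hypotheses are unchanged when $f$ is replaced by $-f$ and the pinning system is kept.
\end{proof}

\subsection{On types of KKT points}

Recall that $R_*=H^{-3000(90d)^n}$.

\begin{theorem}\label{th:main}
Let $x^*$ be either an isolated KKT point of \eqref{eq:P} or a rational point of $S$ of height at most $H$. Then $R_*$ is a weakly faithful radius at $x^*$, and all conclusions of Proposition~\ref{prop:main} hold with $R=R_*$. If $x^*=0$, the same is true of $R_0:=H^{-7000(10d)^{n-1}}$.
\end{theorem}

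\begin{proof}
By Lemma~\ref{lem:pin}, the point $x^*$ is $(H^2,p)$-pinned with $p\le n$. Apply Lemma~\ref{lem:ball} and Proposition~\ref{prop:main} with $H^2$ in place of $H$, noting that $2660\cdot9^p(10d)^n\le3000(90d)^n$.

The origin is $(H,0)$-pinned by the system $x_1^d=\cdots=x_n^d=0$. For $\|x\|\le R_0$ we have $\Phi(x)\le\|x\|^{2d}\le H^{-1400(10d)^n}<c$. So \eqref{eq:ball} holds with $R=R_0$.
\end{proof}

For unconstrained problems and for rational points we have $p=0$, so $90d$ may be replaced by $10d$.

\begin{corollary}\label{cor:strict}
Let $x^*$ be any KKT point of \eqref{eq:P}. Then $x^*$ is a strict local minimizer (resp., maximizer) if and only if it is the unique minimizer (resp., maximizer) of $f$ on $S\cap\BB_{R_*}(x^*)$.
\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity, $x^*$ is an isolated KKT point by Lemma~\ref{lem:pin}(iii). So Proposition~\ref{prop:main}(ii) holds with $R=R_*$.
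\end{proof}

The test on a sphere in \cite[Section 4]{GKJP} extends as well. Let $f_r^-$ be the minimum of $f$ on $S\cap\Sph_r(x^*)$, with $\min\emptyset=+\infty$.

\begin{theorem}
Let $x^*$ be as in Theorem~\ref{th:main} and let $0<r\le R_*$. Then
\begin{enumerate}
\item[(i)] $x^*$ is a strict local minimizer if and only if $f_r^->f(x^*)$;
\item[(ii)] $x^*$ is a non-strict local minimizer if and only if $f_r^-=f(x^*)$;
\item[(iii)] $x^*$ is not a local minimizer if and only if $f_r^-<f(x^*)$.
\end{enumerate}
The analogous statements hold for maximizers.
\end{theorem}

\begin{proof}
The three cases are exhaustive and mutually exclusive, so it is enough to prove the ``only if'' parts. In (i) this is Proposition~\ref{prop:main}(ii). In the other two cases, the set of minimizers of $f$ on $S\cap\BB_r(x^*)$ is not $\{x^*\}$. By Proposition~\ref{prop:main}(iii) it meets the sphere, so $f_r^-=f_r^{\min}$. Now use that $R_*$ is weakly faithful.
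\end{proof}

\subsection{On the order of the exponent}

The next examples use the familiar device of iterated powers; compare \cite[Example 13]{JPT}.

\begin{theorem}\label{th:sharp}
Let $n\ge2$ and $d\ge3$, and let $H$ be sufficiently large.
\begin{enumerate}
\item[(i)] Some problem \eqref{eq:P} has an isolated KKT point, satisfying LICQ, at which $H^{-d^n/15}$ is not weakly faithful.
\item[(ii)] For some problem \eqref{eq:P}, the origin is a KKT point at which $H^{-d^{n-1}/3}$ is not weakly faithful.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $a:=\lfloor H^{1/4}\rfloor$, $\ell:=ax_1-1$ and $k:=(d-2)d^{n-1}\ge d^n/3$. Take
\[
f:=\ell^2(x_n^{d-2}-\ell),\qquad g_i:=x_{i+1}-x_i^d\quad(1\le i<n).
\]
The total length is at most $(a+2)^3+2n\le H$, and LICQ holds everywhere. The set $S$ is a curve parametrized by $x_1$, on which $f=\ell^2(x_1^k-\ell)$. Its point $x^*$ with $x_1=1/a$ is a strict local minimizer with $f(x^*)=0$ and $\nabla f(x^*)=0$. By Lemma~\ref{lem:pin}(iii), it is an isolated KKT point.

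At the point $x\in S$ where $\ell=2(2/a)^k$, we have $x_1\le2/a\le1/2$ and hence $f(x)<0$. Every power of $x_1$ is $1$-Lipschitz on $[0,1/2]$. Therefore
\[
\|x-x^*\|\le\frac{2\sqrt n}{a}\Big(\frac2a\Big)^k\le H^{-k/5}\le H^{-d^n/15}.
\]

(ii) Put $a:=\lfloor H/2\rfloor$ and $k:=(d-1)d^{n-2}\ge d^{n-1}/2$. Take $f:=x_n^{d-1}-x_1^d$ with the constraints
\[
0\le x_i\le x_1\ \ (2\le i\le n),\qquad ax_2=x_1,\qquad x_1^{d-1}x_{i+1}=x_i^d\ \ (2\le i<n).
\]
The total length is at most $a+5n\le H$, and $\nabla f(0)=0$. The set $S$ is the ray given by $x_1\ge0$ and $x_i=a^{-d^{i-2}}x_1$ for $i\ge2$. On it, $f=x_1^{d-1}(a^{-k}-x_1)$. So the origin is a strict local minimizer, while $f<0$ at a feasible point of norm at most $2\sqrt n\,a^{-k}\le H^{-d^{n-1}/3}$.
\end{proof}

\begin{example}\label{ex:no}
Let $f=x_1^2x_2$ and $S=\RR^2$. For each $\varepsilon>0$, the point $(0,\varepsilon)$ is a non-isolated KKT point and a non-strict local minimizer. No radius larger than $\varepsilon$ is weakly faithful there. So the height bound in Theorem~\ref{th:main} cannot be dropped, and Corollary~\ref{cor:strict} has no analogue for non-strict extrema.
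\end{example}

\section{Computational aspects}\label{sec:comp}

Since $R_*$ is a rational number known in advance, no radius has to be computed. Proposition~\ref{prop:main}(iii) also lets us move the center of the ball, so the exact coordinates of an irrational KKT point are not needed.

\begin{algorithm}\label{alg}
The input is \eqref{eq:P} and a rational point $\tilde x$ with $\|\tilde x-x^*\|<R_*/2$, where $x^*$ is as in Theorem~\ref{th:main}.
\begin{enumerate}
\item[1.] Put $K:=\BB_{R_*/2}(\tilde x)$.
\item[2.] Report ``strict local minimizer'' if $\min_{S\cap K}f<\min_{S\cap\partial K}f$.
\item[3.] Report ``strict local maximizer'' if the same inequality holds for $-f$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
Each report of Algorithm~\ref{alg} is made if and only if it is true of $x^*$. If $x^*$ is an isolated KKT point in the sense of \cite[Section 3]{GKJP}, LICQ holds at $x^*$, and no report is made, then $x^*$ is not an extremum point.
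\end{theorem}

\begin{proof}
We have $x^*\in\Int K$ and $K\subset\BB_{R_*}(x^*)$. The first claim thus follows from parts (ii) and (iii) of Proposition~\ref{prop:main}. For the second, LICQ holds near $x^*$, so all nearby local extrema are KKT points. Hence a local extremum at $x^*$ must be strict.
\end{proof}

Both comparisons involve only rational data and can be decided by the algorithms of \cite{BPR}. The point $x^*$ enters through $O((90d)^n\log H)$ binary places of each coordinate. We make no claim about practical running time.

\section{Conclusions}

For integer data, one explicit radius determines the types of all isolated KKT points and of all feasible rational points of bounded height, with no constraint qualification. For fixed $n\ge2$, $d\ge3$ and large $H$, the best radius valid at all isolated KKT points is $H^{-E}$ with
\[
d^n/15\le E\le3000(90d)^n .
\]
We have not tried to optimize the constant $90$, and the exact dependence of $E/d^n$ on $n$ remains open.

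\appendix

\section{Proofs of two lemmas}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

By cell decomposition, a semialgebraic subset of $\RR^2$ that contains a segment $\{s\}\times(0,\varepsilon_s)$ for infinitely many $s$ contains a set $[s_1,s_2]\times(0,\varepsilon_0)$ with $s_1<s_2$. We call such a set a rectangle.

Suppose that the lemma fails. Then there is an interval on which $x$ is $C^1$ and $\langle v,x'\rangle\ne0$. For $\varepsilon>0$, put
\[
Z_\varepsilon:=\{(\xi,t\nabla G(\xi))\mid G(\xi)=\varepsilon,\ t\ge0\}.
\]
We have $v(s)\ne0$, while $\nabla G=0$ on $S$. So $(x(s),v(s),0)$ lies in the closure of $\bigcup_{\varepsilon>0}Z_\varepsilon\times\{\varepsilon\}$. By curve selection, $Z_\varepsilon$ is nonempty for small $\varepsilon$, and its distance from $(x(s),v(s))$ tends to $0$ as $\varepsilon\to0^+$. Choose semialgebraically $(\xi(s,\varepsilon),\eta(s,\varepsilon))\in Z_\varepsilon$ realizing this distance up to $\varepsilon$.

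The map $\xi$ is $C^1$ outside a set of dimension at most one, hence on some rectangle. There, differentiating $G(\xi(s,\varepsilon))=\varepsilon$ with respect to $s$ gives
\begin{equation}\label{eq:orth}
\langle\eta(s,\varepsilon),\partial_s\xi(s,\varepsilon)\rangle=0 .
\end{equation}
By monotonicity, each $\partial_s\xi_i(s,\varepsilon)$ has a limit in $[-\infty,\infty]$ as $\varepsilon\to0^+$. Suppose that this limit differs from $x_i'(s)$ for infinitely many $s$, and hence on an interval. Then there are $\sigma=\pm1$ and $\theta>0$ with $\sigma(\partial_s\xi_i-x_i')>\theta$ on a smaller rectangle. Integrating over $[s_1,s_2]$ and letting $\varepsilon\to0^+$ gives $0\ge\theta(s_2-s_1)$, which is false.

So $\partial_s\xi(s,\varepsilon)\to x'(s)$ for all but finitely many $s$. Passing to the limit in \eqref{eq:orth} gives $\langle v(s),x'(s)\rangle=0$ for these $s$, a contradiction.\qed

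\subsection{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

The critical points are the common zeros of the polynomials
\begin{equation}\label{eq:gb}
w_i^{e_i-1}+\partial_iP(w,t).
\end{equation}
Order the monomials in $w$ by weight, breaking ties lexicographically. The weight of $\partial_iP$ is at most $9/10-1/e_i$, so the leading term of \eqref{eq:gb} is $w_i^{e_i-1}$. These terms are monic and pairwise coprime. Hence, for every $t\in\CC^k$, the polynomials \eqref{eq:gb} form a Gr\"obner basis. The monomials $w^\alpha$ with all $\alpha_i\le e_i-2$ form a basis of the quotient algebra, and there are at most $D$ of them.

Division by \eqref{eq:gb} introduces no denominators, so the matrix of multiplication by $\Psi$ in this basis has entries in $\ZZ[t]$. Let $Q(t,s)\in\ZZ[t,s]$ be its characteristic polynomial, which is monic in $s$. By Theorem~\ref{th:eig}, the roots of $Q(t,\cdot)$ are the values of $\Psi$ at the complex critical points.

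Suppose now that $|t_1|=\cdots=|t_k|=1$, and let $w$ be a complex critical point. Put $\Lambda:=\max\{1,\max_i|w_i|^{e_i}\}$. If $\Lambda>1$, then for a suitable index $i$,
\[
\Lambda=|w_i\,\partial_iP(w,t)|\le10d\cdot2H^6\Lambda^{9/10}\le H^7\Lambda^{9/10}.
\]
So in all cases $\Lambda\le H^{70}$, and
\[
1+|\Psi(w,t)|\le1+2H^6\Lambda^{9/10}\le H^{70}.
\]
Thus $Q(t,\cdot)$ has length at most $H^{70D}=L$ for all $t$ on the unit torus.

Write $Q=\sum_\beta t^\beta Q_\beta(s)$. Each $Q_\beta$ is the average of $t^{-\beta}Q(t,\cdot)$ over the torus, so it also has length at most $L$. Let $\beta$ be the largest exponent with $Q_\beta\ne0$ in the lexicographic order that compares $\beta_k$ first. Since $Q_\beta$ has integer coefficients, Cauchy's bound puts the moduli of its nonzero roots in $[1/L,L]$. So $|Q_\beta|$ has a positive minimum $\theta$ on $I$.

For $1\ll t_1\ll\cdots\ll t_k$, the choice of $\beta$ gives $|t^{-\beta}Q(t,s)-Q_\beta(s)|<\theta$ for all $s\in I$. Then $Q(t,\cdot)$ has no root in $I$, as required.\qed

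\end{document}
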